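# SMELT: Minimax Batch Reinforcement Learning under Singular and Unstable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for batch reinforcement learning (RL) without absolute continuity usually rest on smooth value functions. If the transitions are themselves singular, a smooth model does not provide them. When the dynamics expand distances by a factor $L$ and the discount factor satisfies $\gamma L>1$, the optimal value function may be only Hölder continuous, with exponent $\alpha=\log(1/\gamma)/\log L$. We determine the minimax regret, up to logarithmic factors, for every $L$, every $\gamma$, every model smoothness $\beta\ge1$ and arbitrary transition noise. Suppose that $n$ transitions cover one optimal policy with dimension $\kappa$, down to a distance $\Delta$. With $\alpha$ capped at one, the minimax regret is
$$n^{-\beta/(2\beta+\kappa)}+(n^{-1/\kappa}+\Delta)^{\alpha}.$$
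Instability therefore amplifies the gaps in the data but not the sampling noise. The rate is attained by SMELT (Scale-Matched pEssimistic vaLue iTeration), which estimates the Bellman backup of each scale of the value function separately. A single linear smoother is polynomially less accurate. If the data also cover a tube around a good policy, SMELT adapts to the closed-loop stability of that policy. We show that this can fail without the tube.

## 1 Introduction

This paper concerns batch RL with continuous states and actions, where a policy has to be learned from a fixed set of logged transitions. Most guarantees assume that the distribution generated by a good policy is absolutely continuous with respect to the data. Chen, Qi and Wan (2023) observed that deterministic policies and non-overlapping regions violate this assumption, and they proved that their STEEL algorithm withstands such *singularity*. Their analysis requires transition densities and a bounded class of smooth functions that the Bellman operators preserve. They named the Wasserstein distance and model-based methods as directions for further work.

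These requirements leave out a basic source of singularity: dynamics that are deterministic, or noisy in only some directions. Such dynamics do not smooth the value function. Maximizing over actions creates kinks, and instability creates roughness at every scale. The classical theory of Lipschitz Markov decision processes (MDPs) avoids the second difficulty by assuming $\gamma L<1$ (Hinderer, 2005; Asadi et al., 2018). For $\gamma=0.99$ this allows an expansion of about one percent per step. We ask how well one can learn when only the *model* is smooth, with no stability and no absolute continuity of any kind.

Let $\alpha$ be the Hölder exponent that the dynamics guarantee for the value function. Regressing a noisy $\alpha$-Hölder target on a design of dimension $\kappa$ gives an error of order $n^{-\alpha/(2\alpha+\kappa)}$, so one might expect this to be the answer. We prove that the minimax regret is instead
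$$n^{-\beta/(2\beta+\kappa)}+n^{-\alpha/\kappa}+\Delta^{\alpha}\tag{1}$$
up to logarithmic factors. Here $\beta$ is the smoothness of the model and $\Delta$ is the width of the non-overlapping region. The first term is the regression rate of the model and does not involve instability. The other two are the spacing of the data and the gap, each raised to the power $\alpha$. They do not improve with $\beta$.

For $\Delta=0$, the rate (1) is polynomially faster than $n^{-\alpha/(2\alpha+\kappa)}$ whenever $\beta>\alpha$. For Lipschitz models, instability leaves the exponent unchanged exactly when $\gamma^{\kappa+2}L^{\kappa}\le1$, a larger range than $\gamma L\le1$.

The upper bound comes from one observation. The rough part of a value function has small amplitude, so it produces little sampling noise and can be averaged over very few neighbours. The noisy part is smooth and can be averaged over many. SMELT splits the value function into scales and computes a lower confidence bound for each. It returns a stationary deterministic policy, competes with all policies, and does not need to know the coverage.

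Many systems are unstable in open loop but stable under good feedback. We show that SMELT then replaces $\alpha$ by the closed-loop exponent of the comparator, without being told the comparator or its exponent, provided that the data cover a tube around its path. Coverage of the path alone is not enough.

Section 2 gives the setup and Section 3 explains the idea on an example. Section 4 defines SMELT, Section 5 states the upper and lower bounds, and Section 6 concludes. Related work and all proofs are in the appendix.

## 2 Preliminaries and Notations

Let $\mathcal S=[-1,1]^{d_S}$ and $\mathcal A=[-1,1]^{d_A}$ with $d_S,d_A\ge1$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. The MDP has transition kernel $P$, mean reward $r:\mathcal Z\to[0,1]$, initial distribution $\nu$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $Pg(z)=\int g\,dP(\cdot\mid z)$.

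For a stationary policy $\pi$, let $V^\pi$ be its discounted value function and $q_t^\pi$ the law of $(S_t,A_t)$. Define
$$d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tq_t^\pi,\qquad \mathcal V(\pi)=(1-\gamma)\int V^\pi d\nu .$$
The regret of $\pi$ is $\sup_{\pi'}\mathcal V(\pi')-\mathcal V(\pi)$. The optimal value functions are $V^*$ and $Q^*$.

**Assumption 1.** The data $(Z_i,R_i,S_i')_{i\le n}$ are independent and identically distributed. They satisfy $Z_i\sim\mu$, $R_i\in[0,1]$, $\mathbb E[R_i\mid Z_i]=r(Z_i)$ and $S_i'\mid Z_i\sim P(\cdot\mid Z_i)$. The distribution $\mu$ is unknown.

Let $|\cdot|$ be the Euclidean norm and $W_1$ the Wasserstein distance of order one.

**Assumption 2.** For constants $L>0$ and $\Lambda\ge1$, the reward $r$ is $\Lambda$-Lipschitz and
$$W_1\big(P(\cdot\mid s,a),P(\cdot\mid s',a')\big)\le L|s-s'|+\Lambda|a-a'|.$$

Thus $\log L$ bounds the open-loop Lyapunov exponent. Next, for $\beta\ge1$ put $\ell=\lceil\beta\rceil-1$ and
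$$\|g\|_\beta=\max_{|k|\le\ell}\|\partial^kg\|_\infty+\max_{|k|=\ell}\,\sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{|x-y|^{\beta-\ell}} .$$

**Assumption 3.** $\|r\|_\beta\le\Lambda$, and $\|Pg\|_\beta\le\Lambda\|g\|_\beta$ for every $g$ on $\mathcal S$ with $\|g\|_\beta<\infty$.

For $\beta=1$ this follows from Assumption 2 after enlarging $\Lambda$. In general it holds if $S'=F(Z,\xi)$, where $F(\cdot,\xi)$ has uniformly bounded $\beta$-norm and $\xi$ is independent noise with an arbitrary law. The kernel has to preserve smoothness, but it need not create any. The next-state laws may be mutually singular.

Define
$$\alpha=1\ \text{ if }\gamma L\le1,\qquad \alpha=\frac{\log(1/\gamma)}{\log L}\ \text{ if }\gamma L>1,$$
so that $\gamma L^\alpha\le1$. A function $V$ is *$(K,\theta)$-Hölder* if $|V(s)-V(s')|\le K|s-s'|^\theta$. The following facts are standard.

**Lemma 1.** Let Assumption 2 hold.

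(a) If $V$ is $(K,\theta)$-Hölder with $\theta\le1$, then $|PV(z)-PV(z')|\le K\{(L+\Lambda)|z-z'|\}^\theta$.

(b) If $V$ is $(K,\alpha)$-Hölder, then $(r+\gamma PV)(\cdot,a)$ is $(K+\Lambda,\alpha)$-Hölder for each $a$.

(c) If $\gamma L\ne1$, then $V^*$ is Hölder with exponent $\alpha$ and a constant depending only on $\gamma,L,\Lambda$.

*Additional notations.* $B(z,h)$ is the closed ball in $\mathbb R^d$. For weight vectors, $\|w\|_1$ and $\|w\|_2$ are the usual norms. In upper bounds, $C$ and $\lesssim$ hide constants depending only on $d,\beta,\Lambda,L$ and the number $\chi$ of Section 5.1. In lower bounds, constants may also depend on $\gamma$ and $\kappa$.

## 3 An Illustrative Example: One Backup in a Chaotic System

This section is informal and is not used in the proofs. Consider the doubling map on the circle with reward $\cos(2\pi x)$ and $\gamma>1/2$. Its value function
$$V(x)=\sum_{t\ge0}\gamma^t\cos(2\pi2^tx)$$
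is a Weierstrass function with exponent $\alpha=\log_2(1/\gamma)$. Suppose that we enter this system through an unknown Wasserstein-Lipschitz kernel $P$. We want to estimate $PV(z)$ from $n$ transitions spread evenly over $d$ dimensions.

Averaging $V(S_i')$ over a window of radius $h$ has bias $h^\alpha$ and standard deviation $(nh^d)^{-1/2}$. The best window gives an error of order $n^{-\alpha/(2\alpha+d)}$.

Now treat each term of the series on its own. The $t$-th term has amplitude $\gamma^t$, and its backup has Lipschitz constant of order $(2\gamma)^t$. With its own window it is estimated with error
$$\gamma^t\min\Big\{1,\ \min_h\big[2^th+(nh^d)^{-1/2}\big]\Big\}\asymp\gamma^t\min\big\{1,(2^{td}/n)^{1/(2+d)}\big\}.$$
This is largest at $t=0$ or at $2^t=n^{1/d}$. The total error is therefore about $n^{-1/(2+d)}+n^{-\alpha/d}$. For $d=2$ and $\alpha=1/2$, it falls from $n^{-1/6}$ to $n^{-1/4}$, which is the rate for a stable system.

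A controlled system has no such series, and its value function must be estimated as well. The next section obtains the decomposition by convolution and keeps the estimates regular enough for it to apply.

## 4 Policy Learning in Batch RL

SMELT takes $\gamma,L,\beta,\Lambda$ as inputs. For $n\ge3$, put
$$T=\lceil H\log n\rceil,\qquad J=\lceil\alpha^{-1}\log_2n\rceil,\qquad\rho_j=2^{-j}\quad(0\le j\le J).$$
Then $\gamma^T\le1/n$ and $\rho_J^\alpha\le1/n$. We assume $T\le n$, as our regret bounds are trivial otherwise. Split the data into $T$ folds of size $n'=\lfloor n/T\rfloor$.

Let $\mathcal G\subset\mathcal Z$ be a $\rho_J$-net with $\log|\mathcal G|\lesssim J$, and let $y(z)$ be the point of $\mathcal G$ nearest to $z$. Let $\Theta$ consist of the pairs $(K,\theta)$ with $K=2^iH\le4n\sqrt{d_S}$ and $\theta=\alpha+i'/J\le1$, for integers $i,i'\ge0$. Finally, set
$$M=T(J+1)|\Theta||\mathcal G|,\qquad\tau^2=2\log(2nM)\lesssim J .$$

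### 4.1 Bellman Backups with Potential Singularity

Fix one fold, a function $V:\mathcal S\to[0,H]$ and a pair $(K,\theta)\in\Theta$. Define on $\mathbb R^{d_S}$
$$W(x)=\min\Big\{H,\ \inf_{s\in\mathcal S}\big[V(s)+K|x-s|^\theta\big]\Big\}.$$
This function is $(K,\theta)$-Hölder. On $\mathcal S$ it is the largest $(K,\theta)$-Hölder function below $V$.

Fix a smooth probability density $\eta$ supported in the unit ball. Let $\overline W_j$ be the convolution of $W$ with $\rho_j^{-d_S}\eta(\cdot/\rho_j)$. Put $g_0=\overline W_0$ and $g_j=\overline W_j-\overline W_{j-1}$ for $j\ge1$. The responses, regression functions and amplitudes at scale $j$ are
$$Y_{ij}=R_i\mathbf 1\{j=0\}+\gamma g_j(S_i'),\qquad f_j=r\,\mathbf 1\{j=0\}+\gamma Pg_j,\qquad b_j=3K\rho_j^\theta .$$

**Lemma 2.** Under Assumption 3, $|Y_{ij}|\le b_j$, $|f_j|\le b_j$ and $|\sum_jf_j-(r+\gamma PW)|\le K\rho_J^\theta$. Moreover, there is $c_0=c_0(d,\beta)$ such that, for all $y,z\in\mathcal Z$, the Taylor polynomial of $f_j$ of degree $\ell$ at $y$ has error at most $c_0\Lambda b_j(|z-y|/\rho_j)^\beta$ at $z$.

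Call a weight vector $w$ on the fold *exact at $y$* if $\sum_iw_ip(Z_i)=p(y)$ for all polynomials $p$ of degree at most $\ell$. For $y\in\mathcal G$, solve the convex problem
$$p_j(y)=\min_{w\text{ exact at }y}\Big\{c_0\Lambda\sum_i|w_i|\Big(\frac{|Z_i-y|}{\rho_j}\Big)^\beta+\tau\|w\|_2\Big\}.\tag{2}$$
Let $w$ be the minimizer of smallest norm, and put
$$\underline f_j(y)=\max\Big\{-b_j,\ \sum_iw_iY_{ij}-b_jp_j(y)\Big\}.\tag{3}$$
If no exact vector exists, put $p_j(y)=\infty$ and $\underline f_j(y)=-b_j$. The pessimistic backup of $V$ is
$$\widehat Q(y)=\min\Big\{H,\ \max_{(K,\theta)\in\Theta}\Big[\sum_{j=0}^J\underline f_j(y)-K\rho_J^\theta\Big]\Big\}.\tag{4}$$

### 4.2 Policy Optimization and Algorithm

Write $y=(s_y,a_y)$ for $y\in\mathcal G$.

> **Algorithm 1: SMELT**
>
> 1. Set $V_0=0$.
> 2. For $t=1,\dots,T$, compute the backup $\widehat Q_t$ of $V_{t-1}$ from fold $t$ by (4), and set
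> $$V_t(s)=\max\Big\{V_{t-1}(s),\ \max_{y\in\mathcal G}\big[\widehat Q_t(y)-\Lambda t|s-s_y|^\alpha\big]\Big\}.$$
> 3. Return $\widehat\pi(s)=a_y$, where $(t,y)$ maximizes $\widehat Q_t(y)-\Lambda t|s-s_y|^\alpha$. Break ties in a fixed order.

By construction, $V_t$ is nondecreasing in $t$, takes values in $[0,H]$ and is $(\Lambda t,\alpha)$-Hölder. We write $e_{t,j}(y)=\min\{1,p_j(y)\}$ for the penalty computed on fold $t$. It depends only on the design points of that fold.

## 5 Theoretical Results

### 5.1 Technical Assumptions

We measure coverage by the amount of data near a point. Fix $\chi\in(0,1]$. We say that $\mu$ *has mass $m$ at $(z,h)$* if $\mu\ge m\sigma$ for a probability measure $\sigma$ on $B(z,h)$ such that
$$\int p^2d\sigma\ge\chi\sup_{B(z,h)}p^2\quad\text{for all polynomials $p$ of degree at most }\ell.\tag{5}$$
For $\beta=1$ this just means $\mu(B(z,h))\ge m$. By equivalence of norms on polynomials, the uniform law on a subset of $B(z,h)$ that contains a ball of radius $ch$ satisfies (5) with $\chi=\chi(c,d,\beta)$. We take $\chi$ small enough for the sets used below. The algorithm does not use it.

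Let $\kappa>0$, $C_\mu\ge1$ and $\Delta\in[0,1]$. Our first coverage condition concerns the path of a single policy $\pi$.

**Assumption 4 (path coverage).** For each $h\in(0,1]$ with $h\ge\Delta$ there is a measurable function $m(\cdot,h)\ge0$ such that $\mu$ has mass $m(z,h)$ at $(z,h)$ and
$$\int m(z,h)^{-1/2}\,d^\pi(dz)\le(C_\mu h^{-\kappa})^{1/2}.$$

If $\mu$ has a density bounded below, then every policy, deterministic or not, satisfies this with $\kappa=d$ and $\Delta=0$. If $\beta=1$, $d^\pi$ has a bounded density with respect to $\mu$, and its support can be covered by $O(h^{-\kappa})$ balls of radius $h$, then the assumption holds with this possibly fractional $\kappa$. A positive $\Delta$ lets $\pi$ leave the support of the data.

The second condition describes a policy that is stable in closed loop.

**Assumption 5 (stable tube).** The policy $\pi$ is deterministic. There are $K\ge H$, $\theta\in[\alpha,1]$ and $\Phi:\mathcal S\to[0,\infty)$ such that, with $\mathcal T=\{\Phi<1\}$:

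(a) $\gamma P\Phi(s,\pi(s))\le\Phi(s)$ for $s\in\mathcal T$;

(b) $H\Phi$ is $(K,\theta)$-Hölder on $\mathcal S$, and $V^\pi$ is $(K,\theta)$-Hölder on $\mathcal T$;

(c) $\mu$ has mass $h^\kappa/C_\mu$ at $((s,\pi(s)),h)$ for all $s\in\mathcal T$ and all $h\in(0,1]$ with $h\ge\Delta$.

Here $\Phi$ is a Lyapunov function, such as a multiple of the distance to the set that $\pi$ visits. The choice $\Phi=0$ is allowed.

To interpret (b), suppose that the expected reward of $\pi$ after $t$ steps is $O(e^{\lambda t})$-Lipschitz in the initial state. Summing a geometric series shows that $V^\pi$ has exponent one if $\gamma e^\lambda<1$, and exponent $\log(1/\gamma)/\lambda$ if $\gamma e^\lambda>1$. The closed-loop exponent $\lambda$ can be far smaller than $\log L$.

### 5.2 Regret Bounds

The first theorem says that the backups are pessimistic and nearly as good as the backup of any regular function below the current estimate.

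**Theorem 1.** Under Assumptions 1–3, the following hold together with probability at least $1-1/n$.

(a) $V^{\widehat\pi}\ge V_T$ on $\mathcal S$.

(b) For all $t\le T$, $K\in[H,n]$ and $\theta\in[\alpha,1]$, every $(K,\theta)$-Hölder function $U\le V_{t-1}$, and every $z=(s,a)$,
$$V_t(s)\ge(r+\gamma PU)(z)-C(K+T)\Big\{\frac1n+\sum_{j=0}^J\rho_j^\theta\,e_{t,j}(y(z))\Big\}.$$

Define
$$\mathcal R_\theta(n)=n^{-\beta/(2\beta+\kappa)}+n^{-\theta/\kappa}+\Delta^\theta,\qquad\bar n=\frac{n}{C_\mu TJ}.$$
Since $1/\alpha\le\max\{1,H\log L\}$, both $T$ and $J$ are $O(H\log n)$.

**Theorem 2 (regret under path coverage).** Under Assumptions 1–3, every policy $\pi$ satisfying Assumption 4 obeys
$$\mathbb E\big[\mathcal V(\pi)-\mathcal V(\widehat\pi)\big]\lesssim TJ\,\mathcal R_\alpha(\bar n).$$

**Theorem 3 (adaptation to closed-loop stability).** Under Assumptions 1–3, every policy $\pi$ satisfying Assumption 5 obeys
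$$\mathbb E\big[\mathcal V(\pi)-\mathcal V(\widehat\pi)\big]\le\int\Phi\,d\nu+C(K+T)J\,\mathcal R_\theta(\bar n).$$

**Remark 1.** One run of SMELT satisfies both theorems for all comparators. It uses none of $\pi,\Phi,K,\theta,\kappa,C_\mu,\Delta$. In Theorem 3 the open-loop constant $L$ does not enter the exponents, and the integral vanishes if $\Phi=0$ on the support of $\nu$. Pessimism is known to reduce coverage requirements to a single policy. Theorem 3 shows that it does the same for stability.

### 5.3 Lower Bounds

**Theorem 4 (minimax lower bound).** Fix $d_S,d_A,\beta,\kappa,L,\gamma$, and let $\Lambda$ and $C_\mu$ exceed constants depending on them. For every $n$, every $\Delta\in[0,1]$ and every algorithm, there is an instance satisfying Assumptions 1–3, with an optimal policy satisfying Assumption 4, on which the expected regret is $\gtrsim\mathcal R_\alpha(n)$. This holds even if the algorithm is given $\mu$ and $\nu$. For $\kappa=d$ and $\Delta=0$, one may take $\mu$ uniform.

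Theorems 2 and 4 together establish (1).

**Remark 2.** The term $(n^{-1/\kappa}+\Delta)^\alpha$ is present for stable systems as well, where $\alpha=1$. No finite degree of smoothness of the model lets one extrapolate across a gap of width $\Delta$ with regret $o(\Delta)$.

**Remark 3.** The exponents in Theorem 3 are also optimal. Apply Theorem 4 with $\mu$ uniform, replacing $L$ by $\gamma^{-1/\theta}\le L$ if $\theta<1$ and by $\min\{L,1\}$ if $\theta=1$. By Lemma 1(c), a greedy policy for $Q^*$ in these instances satisfies Assumption 5 with $\Phi=0$ and $K$ independent of $n$.

The next result shows that the scales cannot share their weights. It applies to kernel ridge regression, nearest neighbours, local polynomials and series estimators, with any tuning based on the design. It holds even when they are handed the true $V^*$.

**Proposition 1.** Let $\mu$ be uniform and $\Lambda$ be as in Theorem 4. There is a point $z$ such that, for any weights $w_i=w_i(Z_1,\dots,Z_n)$, some instance satisfying Assumptions 1–3 has
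$$\mathbb E\Big[\Big(\sum_iw_i\{R_i+\gamma V^*(S_i')\}-Q^*(z)\Big)^2\Big]^{1/2}\gtrsim n^{-\alpha/(2\alpha+d)} .$$

The tube in Theorem 3 cannot be replaced by path coverage.

**Proposition 2.** Let $\beta=1$, $\gamma L>1$ and $\Lambda\ge L+1$, and let $\mu$ be uniform on $\{z:s_1\le0\}$. For every $n$ and every algorithm there is an instance satisfying Assumptions 1–3 such that:

- rewards and transitions are deterministic;
- $V^*$ is $1$-Lipschitz;
- an optimal policy never leaves the support of $\mu$;
- the expected regret is $\gtrsim n^{-\alpha/d}$.

With $\mu$ uniform on all of $\mathcal Z$, Theorem 3 gives the exponent $1/(2+d)$ on the same MDPs, however small $\alpha$ is. Data at states that the optimal policy never visits can therefore change the exponent.

Finally, we treat transitions that are known to be free of noise.

**Proposition 3.** In the setting of Theorem 4, restrict attention to deterministic transitions, with rewards still allowed to be noisy. The minimax regret is then $\mathcal R_{\alpha\beta}(n)$ up to logarithmic factors.

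For $\beta=1$ this agrees with (1), so transition noise is free. For $\beta>1$ noise lowers the gap exponent from $\alpha\beta$ to $\alpha$. The proof of Theorem 4 shows that noise of amplitude $n^{-1/\kappa}+\Delta$ already has this effect.

## 6 Conclusion

We have determined the minimax regret exponents of batch RL for smooth models with arbitrary noise and arbitrary expansion, without absolute continuity. Sampling noise is paid for at the regression rate of the model, and instability acts only on the gaps in the data. Whether the open-loop or the closed-loop exponent applies depends on whether the data cover only the path of a good policy or also its surroundings.

The bounds leave logarithmic factors and the best dependence on $H$ open. SMELT needs the constants $L,\beta,\Lambda$. Its net has size of order $n^{d/\alpha}$, so our results concern sample complexity and not computation.

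## Appendix A. Relation to Existing Work

Chen, Qi and Wan (2023) assume transition densities and Bellman completeness, together with a source condition in a reproducing kernel Hilbert space. Their regret bound under singularity is at best of order $n^{-1/4}$. They allow general kernels, so their model and ours are not nested.

The closest recent result is due to Haußmann et al. (2026). For deterministic dynamics they obtain the rate $n^{-1/(2+d)}$ with a matching lower bound. They assume a Bellman-complete class of polylogarithmic entropy, Lipschitz Bellman residuals and a density floor. Theorem 2 gives this rate with no function class and with coverage of one policy. It does so whenever $\gamma^{d+2}L^d\le1$, a range that includes value functions that are not Lipschitz. It also gives the optimal rate outside that range and for smoother models. Their analysis allows adaptively collected data, which we do not consider.

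Local averaging in RL goes back to Ormoneit and Sen (2002). Shah and Xie (2018) analyse nearest neighbours under Lipschitz transition densities. Maran et al. (2024) study online learning when either the transition density is smooth or the Bellman optimality operator preserves smoothness. Assumption 3 concerns only the linear operator $P$. The exponent in Lemma 1 is classical in optimal control (Bardi and Capuzzo-Dolcetta, 1997), and Maran et al. (2023) use it for Lipschitz MDPs.

In imitation learning, Simchowitz et al. (2025) prove that errors can compound exponentially, and Zhang et al. (2025) show that exploratory data can prevent this. Theorem 3 and Proposition 2 are in the same spirit and give exponents for discounted regret.

Several of our tools are borrowed. Pessimistic value iteration with monotone updates follows Jin et al. (2021), Rashidinejad et al. (2021) and Sidford et al. (2018). The weights (2) are of the type introduced by Sacks and Ylvisaker (1978). Assumption 4 is modelled on the covariate shift measures of Kpotufe and Martinet (2021) and Pathak et al. (2022). Giving different output frequencies different amounts of smoothing appears in operator learning (Jin et al., 2023) and in distribution regression (Tang and Yang, 2025). To our knowledge, its use in Bellman backups and the resulting minimax rate (1) are new.

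## Appendix B. Proof of Regret Bounds

We use Lemmas 3 and 4 of Appendix D.

**Proof of Theorem 1.** Fix $t$, $(K,\theta)\in\Theta$, $j$ and $y\in\mathcal G$. Condition on the earlier folds and on the design points of fold $t$. The weights and the function $g_j$ are then fixed. The $Y_{ij}$ are independent, lie in $[-b_j,b_j]$ and have means $f_j(Z_i)$. By Hoeffding's inequality,
$$\Big|\sum_iw_i\{Y_{ij}-f_j(Z_i)\}\Big|\le b_j\tau\|w\|_2$$
except with probability $2e^{-\tau^2/2}=1/(nM)$. We work on the event where all $M$ inequalities hold.

Exactness and Lemma 2 bound $|\sum_iw_if_j(Z_i)-f_j(y)|$ by $b_j$ times the first term in (2). Hence $|\sum_iw_iY_{ij}-f_j(y)|\le b_jp_j(y)$. Since $|f_j|\le b_j$, we obtain
$$f_j(y)-2b_je_{t,j}(y)\le\underline f_j(y)\le f_j(y).\tag{6}$$

(a) By (6), Lemma 2 and $W\le V_{t-1}$, we have $\widehat Q_t\le r+\gamma PV_{t-1}$ on $\mathcal G$. The function $V_{t-1}$ is $(\Lambda(t-1),\alpha)$-Hölder, so Lemma 1(b) gives
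$$\widehat Q_t(y)-\Lambda t|s-s_y|^\alpha\le(r+\gamma PV_{t-1})(s,a_y)\le(r+\gamma PV_T)(s,a_y).$$
Take the pair $(t,y)$ that defines $\widehat\pi(s)$. The right side is nonnegative, so $V_T(s)\le(r+\gamma PV_T)(s,\widehat\pi(s))$. Iterating this inequality gives $V_T\le V^{\widehat\pi}$.

(b) Choose $(K',\theta')\in\Theta$ with $2\sqrt{d_S}K\le K'\le4\sqrt{d_S}K$ and $\theta-1/J<\theta'\le\theta$. The diameter of $\mathcal S$ is $2\sqrt{d_S}$, so $U$ is $(K',\theta')$-Hölder. The function $W$ built from $V_{t-1}$ and $(K',\theta')$ therefore satisfies $W\ge U$.

We also have $\rho_j^{\theta'}\le2\rho_j^\theta$ for $j\le J$, and $r+\gamma PU\le H$. With $y=y(z)$, inequality (6) and Lemma 2 now give
$$\widehat Q_t(y)\ge(r+\gamma PU)(y)-CK\Big\{\frac1n+\sum_j\rho_j^\theta e_{t,j}(y)\Big\}.$$
By Lemma 1(a), replacing $y$ by $z$ in $r+\gamma PU$ costs at most $CK/n$. Finally, $V_t(s)\ge\widehat Q_t(y)-\Lambda T/n$. ∎

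In the next two proofs we may assume that $\bar n\ge1$ and that the Hölder constant passed to Theorem 1(b) is at most $n$. Otherwise the claimed bounds exceed one for a suitable $C$.

**Proof of Theorem 2.** Apply Theorem 1(b) with $U=V_{t-1}$, $K=\Lambda T$ and $\theta=\alpha$. Call the resulting error term $\mathrm{err}_t(z)\ge0$. Integrating over $a\sim\pi(\cdot\mid s)$ gives
$$(V^\pi-V_t)(s)\le\int\big\{\gamma P(V^\pi-V_{t-1})+\mathrm{err}_t\big\}(s,a)\,\pi(da\mid s).$$
Unroll this recursion and use Theorem 1(a). On the event of that theorem,
$$\mathcal V(\pi)-\mathcal V(\widehat\pi)\le\gamma^T+(1-\gamma)\sum_{k=0}^{T-1}\gamma^k\int\mathrm{err}_{T-k}\,dq_k^\pi .$$
The folds have the same law, and the left side is always at most one. Hence
$$\mathbb E[\mathcal V(\pi)-\mathcal V(\widehat\pi)]\le\frac2n+\int\mathbb E[\mathrm{err}_1(z)]\,d^\pi(dz).\tag{7}$$

Let $h_j$ be as in Lemma 4. Lemma 3, Assumption 4 and the bound $\tau^2C_\mu/n'\lesssim1/\bar n$ yield
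$$\int\mathbb E[e_{1,j}(y(z))]\,d^\pi(dz)\lesssim\min\big\{1,(h_j/\rho_j)^\beta+(\bar nh_j^\kappa)^{-1/2}\big\}.\tag{8}$$
Multiply by $\rho_j^\alpha$, apply Lemma 4 and sum over the $J+1$ scales. ∎

**Proof of Theorem 3.** Consider each $y\in\mathcal G$ of the form $y(z)$ with $z=(s,\pi(s))$ and $s\in\mathcal T$, and fix one such $z$ for it. Apply Lemma 3 with $h=h_j$ and $m=h_j^\kappa/C_\mu$.

If $\chi n'm/8<\tau^2$, the bound of that lemma on $e_{t,j}(y)$ holds trivially, because $e_{t,j}\le1$. Otherwise it fails with probability $\lesssim1/(nM)$. So, with probability $1-C/n$, all these $e_{t,j}(y)$ are bounded by a constant times the right side of (8).

We work on the intersection of this event with the event of Theorem 1. By Lemma 4, for some $\varepsilon\lesssim(K+T)J\mathcal R_\theta(\bar n)$,
$$V_t(s)\ge(r+\gamma PU)(s,\pi(s))-\varepsilon\tag{9}$$
for all $t$, all $s\in\mathcal T$ and all $(2K,\theta)$-Hölder $U\le V_{t-1}$.

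Put $\delta_t=H(\gamma^t+\varepsilon)$ and $U_t=(V^\pi-H\Phi-\delta_t)_+$. Then $U_t$ vanishes off $\mathcal T$ and is $(2K,\theta)$-Hölder on $\mathcal T$. If $s\in\mathcal T$ and $s'\notin\mathcal T$, then
$$0\le U_t(s)\le H-H\Phi(s)\le H\Phi(s')-H\Phi(s)\le K|s-s'|^\theta .$$
So $U_t$ is $(2K,\theta)$-Hölder on all of $\mathcal S$.

We show by induction that $U_t\le V_t$. At $t=0$ both functions vanish. If $U_{t-1}\le V_{t-1}$, then (9) and Assumption 5(a) give, on $\mathcal T$,
$$V_t\ge V^\pi-H\Phi-\gamma\delta_{t-1}-\varepsilon=V^\pi-H\Phi-\delta_t .$$
Since $V_t\ge0$, the induction step follows. Theorem 1(a) now gives $V^{\widehat\pi}\ge V^\pi-H\Phi-\delta_T$ everywhere. Integrate against $(1-\gamma)\nu$ and add the failure probability. ∎

## Appendix C. Proof of Lower Bounds and Propositions

Write $x=s_1$. In every construction the other coordinates of the next state are zero, and we identify $(x,0,\dots,0)$ with $x$. Let $\nu$ be the point mass at $s_0=-3/4$. Put $a_\pm=(\pm\frac12,0,\dots,0)$ and $z_\pm=(s_0,a_\pm)$.

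Fix a smooth $\phi$ supported in the unit ball with $0\le\phi\le1=\phi(0)$. For $h\le1/8$, put $\phi_\pm(z)=\phi((z-z_\pm)/h)$.

We use one testing argument throughout. Suppose that two instances, indexed by $\pm$, have data laws within total variation distance $1/2$. The first action cannot be within distance $h$ of both $a_+$ and $a_-$. Hence every algorithm satisfies
$$\tfrac12\sum_\pm\Pr\nolimits_\pm\big(|A_0-a_\pm|>h\big)\ge\tfrac14.\tag{10}$$
If every action with $|a-a_\pm|>h$ has $V^*(s_0)-Q^*(s_0,a)\ge G$ in instance $\pm$, then one of the instances has expected regret at least $(1-\gamma)G/4$.

**Proof of Theorem 4.**

*Step 1: an amplifier.* Fix a smooth odd function $u$, supported in $[-4,4]$, with $|u'|\le1$, $u(x)=x$ on $[-1,1]$ and $u\ge0$ on $[0,\infty)$. Then $|u|\le2$. Put $\delta=1/(8\max\{1,L\})$ and
$$F(x)=L\delta\,u(x/\delta),\qquad r(s,a)=\tfrac12+\tfrac1{16}(1+a_1)\,u(x/\delta)\in[\tfrac14,\tfrac34].$$
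The map $F$ is $L$-Lipschitz, never reverses signs, vanishes for $|x|\ge1/2$ and satisfies $|F|\le1/4$.

Rewards are Bernoulli and conditionally independent of the next state. From states with $x\ge-1/2$ the next state will always be $F(x)$. At these states it is optimal to choose $a_1=1$ when $x>0$ and $a_1=-1$ otherwise. So $v=V^*-H/2$ vanishes on $[-1/4,0]$, and for $x\ge0$,
$$v(x)=\tfrac18\sum_{t\ge0}\gamma^tu(F^t(x)/\delta).$$
We claim that
$$v(x)\gtrsim x^\alpha\qquad(0<x\le\delta).\tag{11}$$
If $\gamma L\le1$, keep the term $t=0$. Otherwise, keep the largest $t$ with $L^tx\le\delta$. For this $t$ we have $u(F^t(x)/\delta)>1/L$ and $\gamma^t=L^{-t\alpha}\ge(x/\delta)^\alpha$.

*Step 2: a perturbation that smooth functions hardly detect.* Let $k=\ell+1$. Fix a smooth $\zeta:[-1,1]\to[0,1]$ that equals one on $[-1,-5/8]$ and zero on $[-1/2,1]$. Let $c>0$ be a small constant. In instance $\pm$, the next state from $z$ is
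$$F(x)+\zeta(x)\,ch(1-i)\quad\text{with probability}\quad2^{-k}\binom ki\{1+(-1)^i\phi_\pm(z)\},\qquad0\le i\le k .$$
For small $c$, all next states lie in $[-1/4,1/4]$ and $ch\le\delta$.

On the support of $\phi_\pm$ we have $F=0$ and $\zeta=1$. Therefore $Pg=A_g+D_g\phi_\pm$, where
$$A_g(x)=2^{-k}\sum_i\binom kig\big(F(x)+\zeta(x)ch(1-i)\big),\qquad D_g=2^{-k}\sum_i(-1)^i\binom kig\big(ch(1-i)\big).$$
The function $A_g$ averages compositions of $g$ with maps whose derivatives are bounded uniformly in $h$. Thus $\|A_g\|_\beta\le C\|g\|_\beta$. The number $D_g$ is a finite difference of order $\ell+1$, so $|D_g|\le Ch^\beta\|g\|_\beta$. Since $\|\phi_\pm\|_\beta\le Ch^{-\beta}$, Assumption 3 holds for large $\Lambda$. The constants $C$ in this step do not depend on $\Lambda$, $h$ or $c\le1$.

If $g$ is $1$-Lipschitz, then $|D_g|\le Cch$. It follows that $Pg$ is $Cc$-Lipschitz on $\{x\le-1/2\}$ and $L$-Lipschitz on $\{x\ge-1/2\}$. Take $Cc\le L$ and $\Lambda\ge L$. Kantorovich duality then gives Assumption 2.

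From $s_0$, only the outcome $i=0$ is positive. Hence
$$Q^*(s_0,a)=H/2+\gamma2^{-k}\{1+\phi_\pm(s_0,a)\}\,v(ch).\tag{12}$$
The action $a_\pm$ is optimal. By (11), actions with $|a-a_\pm|>h$ have gap $G\gtrsim h^\alpha$.

*Step 3: the data distribution.* The two optimal policies start at $z_+$ and $z_-$. At each time $t\ge1$ they are supported on a common list of $k+1$ points. Collect all these points, with repetitions, and let $t(z)$ be the time at which $z$ is listed.

Let $\sigma_{z,i}$ be uniform on $\{y\in\mathcal Z:2^{-i}/16\le|y-z|\le2^{-i}/8\}$. This set contains a ball of radius $c_d2^{-i}$, with $c_d>0$ depending only on $d$. Define
$$\mu\ \propto\ \sum_z\gamma^{t(z)}\sum_{i\ge0:\ 2^{-i}\ge\Delta/2}2^{-i\kappa}\sigma_{z,i}.$$
The normalizing constant is bounded above and below in terms of $\gamma,\kappa,k$.

Given $h'\in(0,1]$ with $h'\ge\Delta$, use the shell with $2^{-i}\in(h'/2,h']$. It shows that $\mu$ has mass $\gtrsim\gamma^{t(z)}h'^\kappa$ at $(z,h')$. Since $\sum_t\gamma^{t/2}<\infty$, both optimal policies satisfy Assumption 4 for large $C_\mu$.

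The ball $B(z_\pm,h)$ meets only shells centred at $z_\pm$, and only those with $2^{-i}\le16h$. Hence
$$\mu(B(z_\pm,h))\le Ch^\kappa,\qquad\mu(B(z_\pm,h))=0\ \text{ if }h<\Delta/32.\tag{13}$$
If $\kappa=d$ and $\Delta=0$, the uniform law also satisfies Assumption 4 and (13).

*Step 4: the gap terms.* Take $h=\max\{c'n^{-1/\kappa},\Delta/64\}$ with $c'$ small. The two instances differ only on $B(z_+,h)\cup B(z_-,h)$. By (13), some design point falls there with probability at most $1/2$. So (10) and (12) give a regret $\gtrsim n^{-\alpha/\kappa}+\Delta^\alpha$.

*Step 5: the regression term.* Now use the deterministic transition $F$ and the Bernoulli mean rewards $r+h^\beta\phi_\pm$. Define $\mu$ as in Step 3. Assumptions 1–4 hold as before, and $G=h^\beta$. By (13), the Kullback–Leibler divergence between the two data laws is at most $Cnh^{2\beta+\kappa}$. Take $h=c'n^{-1/(2\beta+\kappa)}$ with $c'$ small. Pinsker's inequality and (10) give a regret $\gtrsim n^{-\beta/(2\beta+\kappa)}$.

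The larger of the bounds from Steps 4 and 5 proves the theorem. ∎

**Proof of Proposition 1.** Take $z=z_+$. Compare instance $+$ of Step 2 with the instance obtained from it by replacing $\phi_+$ with zero. All next states lie in $[-1/4,1/4]$, where the two optimal value functions agree. The two functions $Q^*$ therefore differ by $\gamma2^{-k}v(ch)\phi_+$.

Given the design, the two biases of the estimator differ by
$$\gamma2^{-k}v(ch)\Big|1-\sum_iw_i\phi_+(Z_i)\Big|.$$
In both instances the Bernoulli rewards make its variance at least $3\|w\|_2^2/16$.

With probability at least $1/2$, at most $Cnh^d$ design points lie in $B(z_+,h)$. On this event the Cauchy–Schwarz inequality shows that either $\sum_iw_i\phi_+(Z_i)\le1/2$ or $\|w\|_2^2\gtrsim1/(nh^d)$. The two mean squared errors thus have sum $\gtrsim\min\{h^{2\alpha},1/(nh^d)\}$. Take $h=n^{-1/(2\alpha+d)}/8$. ∎

**Proof of Proposition 2.** For a sign $\pm$ and $\xi\in[-1,1]$, let the reward be $1-\max\{x,0\}$ and let the next state be
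$$f(z)=\begin{cases}\min\{-x,\ |z-z_\pm|,\ h\},&x\le0,\\ \min\{Lx,\ |a_1-\xi|,\ 1\},&x\ge0.\end{cases}$$
The map $f$ is $L$-Lipschitz, so Assumptions 2 and 3 hold.

The state $0$ is absorbing and has reward one. From $x>0$ it is reached by playing $a_1=\xi$. Hence $V^*=H-x$ for $x\ge0$, and $V^*=H-\gamma\min\{-x,|s-s_0|,h\}$ for $x\le0$. This function is $1$-Lipschitz. Playing $a_\pm$ at $s_0$ leads to $0$, attains $\mathcal V=1$ and stays in the support of $\mu$.

Put $c_1=(L-1)/(2L)$ and $h=c'n^{-1/d}\le c_1$, with $c'$ small enough for (10) to apply. Draw the sign and $\xi$ independently and uniformly. The data carry no information on $\xi$. By (10), the state at time one equals $h$ with probability at least $1/4$, independently of $\xi$.

Let $t$ be the largest integer with $L^th\le c_1$. Draw in advance the actions that the learned policy would take at $h,Lh,\dots,L^{t-1}h$. They too are independent of $\xi$. The state runs through these points to $L^th$ unless, for some $i<t$, the action at $L^ih$ has $|a_1-\xi|<L^{i+1}h$. This exception has conditional probability at most $\sum_{i<t}L^{i+1}h\le1/2$.

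So with probability at least $1/8$ the policy loses $L^th>c_1/L$ at time $t+1$. Since $\gamma^t\ge(h/c_1)^\alpha$, the average regret is $\gtrsim h^\alpha$. ∎

**Proof of Proposition 3.** *Lower bound.* Step 5 above uses deterministic transitions and gives the first term.

For the other two, let $x^*$ maximize $v$ on $[0,ch^\beta]$, and replace Step 2 by the deterministic transition $F(x)+x^*\phi_\pm(z)$. Assumptions 2 and 3 hold for small $c$ and large $\Lambda$. The action $a_\pm$ is optimal, and (11) gives $G=\gamma v(x^*)\gtrsim h^{\alpha\beta}$. Steps 3 and 4 apply unchanged.

*Upper bound.* Let $f$ be the transition map. Applying Assumption 3 to the coordinate functions shows that each component of $f$ has $\beta$-norm at most $2\Lambda$.

On fold $t$, choose $w$ exact at $y$ to minimize $\sum_i|w_i||Z_i-y|^\beta$. Let $\widehat f(y)$ be the projection of $\sum_iw_iS_i'$ onto $\mathcal S$. By Taylor's theorem,
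$$|\widehat f(y)-f(y)|\le\epsilon_t(y):=\min\Big\{2\sqrt{d_S},\ C\sum_i|w_i||Z_i-y|^\beta\Big\}.$$
If no exact vector exists, take any point of $\mathcal S$ and $\epsilon_t(y)=2\sqrt{d_S}$.

Let $\underline r(y)$ be the bound (3) computed from the responses $R_i$, with $j=0$ and amplitude one. Run Algorithm 1 with
$$\widehat Q_t(y)=\min\big\{H,\ \underline r(y)+\gamma V_{t-1}(\widehat f(y))-\Lambda T\epsilon_t(y)^\alpha\big\}.$$
With probability $1-1/n$, this lies below $(r+\gamma PV_{t-1})(y)$ and within $2e_{t,0}(y)+2\Lambda T\epsilon_t(y)^\alpha$ of it. The proofs of Theorems 1 and 2 then give (7) with
$$\mathrm{err}_t(z)\lesssim T\{1/n+e_{t,0}(y(z))+\epsilon_t(y(z))^\alpha\}.$$

As before, assume $\bar n\ge1$. By (8) with $j=0$, the term $e_{t,0}$ contributes $\lesssim\bar n^{-\beta/(2\beta+\kappa)}+\Delta^\beta$. For the last term, put $h_*=\max\{\Delta,\rho_J,\bar n^{-1/\kappa}\}$. For $h\in[h_*,1]$, Lemma 3 and Assumption 4 give
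$$\int\Pr\{\epsilon_t(y(z))>Ch^\beta\}\,d^\pi(dz)\lesssim(\bar nh^\kappa)^{-1/2}.$$
Summing over dyadic $h\in[h_*,1]$, we get
$$\int\mathbb E[\epsilon_t(y(z))^\alpha]\,d^\pi(dz)\lesssim h_*^{\alpha\beta}+\sum_hh^{\alpha\beta}(\bar nh^\kappa)^{-1/2}\lesssim J\big(h_*^{\alpha\beta}+\bar n^{-1/2}\big).$$
The last step holds because the summand is a power of $h$, and so is largest at an end of the range. The regret is therefore $\lesssim TJ\,\mathcal R_{\alpha\beta}(\bar n)$. ∎

## Appendix D. Supporting Lemmas

**Proof of Lemma 1.** Suppose that $V$ has a concave nondecreasing modulus of continuity $\omega$. An optimal coupling and Jensen's inequality give
$$|PV(z)-PV(z')|\le\omega\big(W_1(P(\cdot\mid z),P(\cdot\mid z'))\big).$$
This proves (a). It also shows that $(r+\gamma PV)(\cdot,a)$ has modulus $\min\{1,\Lambda\rho\}+\gamma\omega(L\rho)$. Part (b) follows from $\min\{1,\Lambda\rho\}\le\Lambda\rho^\alpha$ and $\gamma L^\alpha\le1$.

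By value iteration, $V^*$ has modulus $\sum_t\gamma^t\min\{1,\Lambda L^t\rho\}$. If $\gamma L<1$, this is $O(\rho)$. If $\gamma L>1$, splitting the sum where $\Lambda L^t\rho$ crosses one shows that it is $O(\rho^\alpha)$. ∎

**Proof of Lemma 2.** The Hölder property gives $\|W-\overline W_j\|_\infty\le K\rho_j^\theta$. Hence $\|g_j\|_\infty\le b_j$ for $j\ge1$, and the claim on $\sum_jf_j=r+\gamma P\overline W_J$ follows. For $j=0$, both $Y_{i0}$ and $f_0$ lie in $[0,H]$, and $H\le K$.

Derivatives of $\eta$ integrate to zero. So $\|\partial^k\overline W_j\|_\infty\le cK\rho_j^{\theta-|k|}$ for $1\le|k|\le\ell+1$, where $c$ denotes constants depending only on $d$ and $\beta$. Interpolating between the orders $\ell$ and $\ell+1$ gives $\|g_j\|_\beta\le cb_j\rho_j^{-\beta}$. By Assumption 3, $\|f_j\|_\beta\le c\Lambda b_j\rho_j^{-\beta}$. Taylor's theorem on the convex set $\mathcal Z$ finishes the proof. We take $c_0$ large enough that the Taylor bound also holds for $r$, with amplitude and scale equal to one. ∎

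**Lemma 3.** Suppose that $\mu$ has mass $m>0$ at $(z,h)$, that $y\in\mathcal G$, and that $|y-z|\le h$. With probability at least $1-Ce^{-\chi n'm/8}$, a given fold admits weights $w$ that are exact at $y$, vanish unless $|Z_i-y|\le2h$, and satisfy
$$\|w\|_1\le2/\sqrt\chi,\qquad\|w\|_2^2\le2/(\chi n'm).$$
On this event $e_{t,j}(y)\lesssim(h/\rho_j)^\beta+\tau(n'm)^{-1/2}$. The same bound holds for $\mathbb E[e_{t,j}(y)]$.

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012). Let $\Sigma$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, and let $\lambda=\lambda_{\min}(\mathbb E\Sigma)$. Then $\Pr\{\lambda_{\min}(\Sigma)\le\lambda/2\}\le De^{-\lambda/(8b)}$.

Let $\sigma$ be as in (5). Mark each $Z_i$ independently with probability $m\,(d\sigma/d\mu)(Z_i)$. Let $\psi$ be a vector of $D$ polynomials that form an orthonormal basis, in $L^2(\sigma)$, of the polynomials of degree at most $\ell$. By (5), $|\psi|^2\le1/\chi$ on $B(z,h)$.

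The matrix $\Sigma=\sum_{i\text{ marked}}\psi(Z_i)\psi(Z_i)^\top$ has mean $n'mI$. So $\Sigma\succeq n'mI/2$ except with probability $De^{-\chi n'm/8}$. By the scalar Chernoff bound, at most $2n'm$ points are marked except with probability $e^{-n'm/3}$.

Set $w_i=\psi(y)^\top\Sigma^{-1}\psi(Z_i)$ for marked $i$, and $w_i=0$ otherwise. These weights are exact at $y$. They satisfy $\|w\|_2^2=\psi(y)^\top\Sigma^{-1}\psi(y)\le2/(\chi n'm)$ and $\|w\|_1\le\sqrt{2n'm}\,\|w\|_2$. Inserting them in (2) bounds $e_{t,j}(y)$. For the expectation, use $e_{t,j}\le1$, $\tau\ge1$ and $e^{-x}\le x^{-1/2}$. ∎

**Lemma 4.** Let $\bar n\ge1$ and $\theta\in[\alpha,1]$. Put $h_j=\max\{\Delta,\rho_J,(\rho_j^{2\beta}/\bar n)^{1/(2\beta+\kappa)}\}\le1$. Then
$$\rho_j^\theta\min\big\{1,(h_j/\rho_j)^\beta+(\bar nh_j^\kappa)^{-1/2}\big\}\lesssim\mathcal R_\theta(\bar n).$$

*Proof.* Write $\rho=\rho_j$ and $\Delta'=\max\{\Delta,\rho_J\}$. The left side is at most
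$$\rho^\theta\min\{1,(\Delta'/\rho)^\beta\}+2\rho^\theta\min\big\{1,(\bar n\rho^\kappa)^{-\beta/(2\beta+\kappa)}\big\}.$$
Since $\beta\ge\theta$, the first term is at most $\Delta'^{\,\theta}\le\Delta^\theta+1/n$.

If $\rho\le\bar n^{-1/\kappa}$, the second term is at most $2\bar n^{-\theta/\kappa}$. On $[\bar n^{-1/\kappa},1]$ it is a multiple of a power of $\rho$, so it is largest at an end of this interval. Its values at the two ends are $2\bar n^{-\theta/\kappa}$ and $2\bar n^{-\beta/(2\beta+\kappa)}$. ∎
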